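# DIMENSION-FREE BOUNDS FOR SEMI-DEFINITE RELAXATIONS OF SEMI-INFINITE QUADRATIC PROGRAMS WITH STRUCTURED CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the semi-definite relaxation of the problem of maximising a quadratic function over a bounded set defined by arbitrarily many centred convex quadratic constraints. The constraint matrices are assumed to be all block Toeplitz with blocks of order $w$, or all block Hankel with blocks of order $w$, or carried by a family of subspaces of branch-width at most $w$. The last class includes common sparsity patterns of treewidth less than $w$. For every convex objective vanishing at the origin, we show that the ratio of the relaxed value to the true value is $O(w)$, independently of the numbers of variables and constraints. This order is best possible in each class, and a randomised algorithm attains it. For an indefinite objective, the error is $O(w)$ times the range of the objective. We also obtain a Grothendieck inequality with constant $O(w)$ for each class.

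## 1. Introduction

We write $S^n$ for the space of real symmetric matrices of order $n$, and $A\bullet B=\operatorname{tr}(AB)$. The Euclidean norm is $|\cdot|$, and $\|L\|_*$ is the sum of the singular values of $L$.

Let $T$ be any index set. Let $Q_0\in S^n$, $g_0\in\mathbb R^n$ and $Q(t)\succeq0$ for $t\in T$. Our subject is the semi-infinite quadratic programming problem

$$v=\max\ f(x):=x^TQ_0x+2g_0^Tx\quad\text{s.t. } x^TQ(t)x\le1,\quad t\in T. \tag{$Q^2P$}$$

Its feasible set $\mathscr F$ is assumed throughout to be bounded. Its relaxation is the combined semi-infinite and semi-definite programming problem

$$\bar v=\max\ Q_0\bullet X+2g_0^Ty\quad\text{s.t. }\begin{cases}Q(t)\bullet X\le1,&t\in T,\\ X\succeq yy^T.\end{cases} \tag{$\bar P$}$$

Since $\mathscr F$ is bounded, some finite sum of the $Q(t)$ is positive definite. Hence both maxima are attained.

We have three kinds of constraints in mind. In each, the objective is arbitrary.

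EXAMPLE 1.1. Let $n=w(q+1)$, write $x=(x_0,\dots,x_q)$ with $x_k\in\mathbb R^w$, and put $p_x(\zeta)=\sum_kx_k\zeta^k$. A spectral mask for a filter with $w$ channels has the form

$$p_x(e^{it})^*W(t)p_x(e^{it})\le1,\qquad t\in T\subset[0,2\pi],$$

where the weights $W(t)\succeq0$ are arbitrary. Here every $Q(t)$ is block Toeplitz. An envelope $p_x(t)^TW(t)p_x(t)\le1$ on a subset of the real line gives block Hankel matrices.

EXAMPLE 1.2. Suppose that the off-diagonal nonzero entries of all the $Q(t)$ lie on the edges of one graph of treewidth less than $w$. Diagonal matrices correspond to $w=1$. Band matrices with $2w-1$ diagonals are another instance.

EXAMPLE 1.3. Consider the system $\dot z=A(t)z+B(t)u$, $z(0)=0$, with $z(t)\in\mathbb R^{n_1}$ and $u(t)\in\mathbb R^{n_2}$. Let $u$ take the constant value $u_j$ on $[t_{j-1},t_j)$, where $t_0=0$, and let $x=(u_1,\dots,u_M)$. At each time $t$, we bound some positive semi-definite quadratic forms in $(z(t),u(t))$. Here we put $w=n_1+n_2$.

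Li, Yang, Teo and Wu [11] gave a convergent discretisation method for problems such as $(\bar P)$, with $T$ an interval. They pointed out that in general $\bar v$ only bounds $v$ from above. We determine the order of the largest possible gap for the constraints just described.

For $m$ unstructured constraints, Nemirovski, Roos and Terlaky [12] showed that the worst ratio $\bar v/v$ has order $\log m$. This bound deteriorates as a discretisation is refined, and with infinitely many constraints the ratio can be as large as $n$. For diagonal constraints, constant bounds follow from Grothendieck's inequality [15] and from the work of Nesterov [13] and Ye [18]. Exactness is known for Toeplitz data [9], and low rank solutions are known for bounded treewidth [10]. Those two results require the objective to share the structure of the constraints.

The closest result for Example 1.1 is Bourgain's Grothendieck theorem for the disc algebra [4], which corresponds to one channel and a constant mask. Kislyakov and Zlotnikov [8] proved related interpolation theorems, which cover scalar coinvariant subspaces of the shift.

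We prove that, in all three examples, $\bar v\le Cw\,v$ whenever $Q_0\succeq0$. The constant $C$ is absolute, and the linear dependence on $w$ is necessary in Examples 1.1 and 1.2. We also prove a bound relative to the range of $f$ for indefinite $Q_0$.

The proofs rest on one functional, defined on random vectors that are linear up to a part of low rank. It is subadditive as long as that rank stays bounded. This allows an induction over a tree in Examples 1.2 and 1.3, and a maximum principle in the unit disc in Example 1.1.

Section 2 gives the algorithm and the main theorem. Section 3 constructs the functional and analyses the algorithm. Section 4 treats the structured classes and the lower bounds.

## 2. A rounding algorithm

Let $(V_\lambda)_{\lambda\in\Lambda}$ be a family of subspaces of $\mathbb R^n$. We say that it *carries* the constraints if every $Q(t)$ lies in the closed convex cone generated by the matrices $aa^T$, $a\in\bigcup_\lambda V_\lambda$.

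For $I\subset\Lambda$, put $V_I=\sum_{\lambda\in I}V_\lambda$. Adapting the terminology of [16], we say that the family has *branch-width at most $w$* if $\dim V_\lambda\le w$ for all $\lambda$, and every nonempty finite $\Lambda'\subset\Lambda$ is the set of leaves of a rooted binary tree such that

$$\dim(V_I\cap V_{\Lambda'\setminus I})\le w \tag{2.1}$$

whenever $I$ is the set of leaves below a node.

Let $w\ge1$ be an integer. We consider three alternative conditions.

- **(A)** Every $Q(t)$ is block Toeplitz with blocks of order $w$.
- **(B)** Every $Q(t)$ is block Hankel with blocks of order $w$.
- **(C)** The constraints are carried by a family of branch-width at most $w$.

We check in Section 4.1 that Examples 1.2 and 1.3 satisfy (C).

ROUNDING ALGORITHM.

*Step 1.* Find an optimal solution $(X,y)$ of $(\bar P)$, and write $X=FF^T$.

*Step 2.* Draw a vector $\gamma$ of independent uniform signs.

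*Step 3.* Find a maximiser $x(\gamma)$ of the linear function $(Q_0F\gamma)^Tx$ over $\mathscr F$.

*Step 4.* Return a point $\hat x\in\{y,x(\gamma),-x(\gamma)\}$ with the largest value of $f$.

Steps 1 and 3 are convex problems. The point $y$ is feasible because $yy^T\preceq X$, so $\hat x$ is always feasible.

THEOREM 2.1. *Suppose that $Q(t)\succeq0$ for all $t$, that $\mathscr F$ is bounded, and that one of* (A), (B), (C) *holds. Put $\kappa=3\cdot10^8\,w$.*

(i) *If $Q_0\succeq0$, then*
$$v\le\bar v\le(\kappa+1)\,\mathbb Ef(\hat x)\le(\kappa+1)\,v.$$

(ii) *For every real $n\times n$ matrix $A$, every $N$, and all $n\times N$ matrices $F,F'$ with $Q(t)\bullet FF^T\le1$ and $Q(t)\bullet F'F'^T\le1$ for all $t$,*
$$\operatorname{tr}(F^TAF')\le20\kappa\max_{x,x'\in\mathscr F}x^TAx'.$$

(iii) *For every $Q_0\in S^n$,*
$$0\le\bar v-v\le41\kappa\,\bigl(v-\min_{\mathscr F}f\bigr).$$

THEOREM 2.2. *Let $n$ be a multiple of $w$. For each of* (A), (B), (C) *there is a problem satisfying that condition, with $T=[0,1]$, $Q(\cdot)$ continuous, $Q_0\succeq0$ and $g_0=0$, for which $\bar v\ge wv>0$.*

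REMARK 2.1. Part (ii) is Grothendieck's inequality when $\mathscr F$ is a cube. The form of (iii) cannot be replaced by a bound on $\bar v/v$, since that ratio is unbounded for indefinite objectives even on cubes [2]. The numerical constants are large, and we have not tried to optimise them.

REMARK 2.2. Part (i) also bounds the gap for constraints $|A(t)x+c(t)|\le1$ with $|c(t)|\le\theta<1$, provided that the matrices $Q(t)=A(t)^TA(t)$ satisfy the hypotheses. Indeed, $(1-\theta)\mathscr F$ is then feasible, while the relaxed constraints imply $Q(t)\bullet X\le(1+\theta)^2$. The ratio is therefore at most $(\kappa+1)(1+\theta)^2/(1-\theta)^2$.

## 3. Analysis of the algorithm

Fix positive integers $N$ and $d$, and let $\gamma$ be uniform on $\Omega=\{-1,1\}^N$. A map $u$ from $\Omega$ to a Euclidean space is *linear* if $u=L\gamma$ for some matrix $L$. Its *nonlinear part* is
$$u^\circ=u-(\mathbb E\,u\gamma^T)\gamma.$$
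Its *defect* $\delta(u)$ is the dimension of the span of the values of $u^\circ$. Equivalently,

$$\delta(u)=\operatorname{codim}\{a: a^Tu\text{ is linear}\}. \tag{3.1}$$

The defect is subadditive, and it does not increase when a fixed matrix is applied to $u$. If $u$ takes values in a subspace, then so does $u^\circ$.

Put $K^2=30000\,d$. Let $R\ge K$ be a random radius, independent of $\gamma$, with
$$\mathbb P(R>s)=(K/s)^{3/2},\qquad s\ge K.$$
Then

$$\mathbb ER=3K,\qquad \mathbb ER^2=\infty,\qquad \mathbb E[R^21_{R<s}]\le3s^2\,\mathbb P(R\ge s)\quad(s\ge0). \tag{3.2}$$

For the last inequality, note that its left side is zero for $s\le K$ and equals $3K^{3/2}(\sqrt s-\sqrt K)$ for $s>K$.

For $S\succeq0$ in $S^N$ and $y\in\mathbb R^N$, define

$$\varphi(S,y)=\mathbb E_R\max_{|x|\le R}\Bigl(x^Ty-\tfrac12x^TSx\Bigr). \tag{3.3}$$

This is a matrix version of Huber's loss [7], with a random threshold. We have $0\le\varphi(S,y)\le3K|y|$, and $\varphi$ is continuous by dominated convergence. It is nonincreasing in $S$. As an average of maxima of linear functions of $(S,y)$, it is subadditive and positively homogeneous in the pair. If a subspace contains both $y$ and the range of $S$, the maximum in (3.3) may be restricted to that subspace.

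A *representation* of $u:\Omega\to\mathbb R^N$ is a triple $(G,S,L)$ with the following properties: $G$ is a subspace of $\mathbb R^N$, the matrix $S\succeq0$ has range in $G$, and $u-L\gamma$ takes values in $G$. Its *size* is $\dim G$ and its *cost* is

$$J(S,L)=\tfrac72\operatorname{tr}S+7\,\mathbb E\,\varphi(S,u-L\gamma)+\|L\|_*.$$

The next lemma is the main step. Like the rank bounds of Barvinok [3] and Pataki [14], it says that a minimiser has small rank. Here the rank is controlled by the defect.

LEMMA 3.1. *If $u$ has a representation of size at most $16d$, then it has a representation of size at most $8\delta(u)$ whose cost is no larger.*

PROOF. Keep $G$ fixed and minimise $J$ over the allowed pairs $(S,L)$. They form a nonempty closed set, and $J$ is continuous and coercive, so there is a minimiser $(S,L)$. Put
$$r=u-L\gamma,\qquad G'=\operatorname{range}S,\qquad k=\dim G'\le16d.$$

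*Step 1. The map $r$ takes values in $G'$.* Suppose that a value $y$ of $r$ lies outside $G'$. Let $S_\eta=S+\eta P_G$, where $\eta>0$ and $P_G$ is the orthogonal projection onto $G$. Let $x_\eta\in G$ be the maximiser in (3.3) for $(S_\eta,y)$. By strict concavity on $G$,
$$|x_\eta|=\min\{R,|S_\eta^{-1}y|\},$$
where the inverse is taken on $G$. Since $y\notin G'$, we have $|S_\eta^{-1}y|\to\infty$ as $\eta\to0$. Using $x_\eta$ as a candidate for $(S,y)$, we obtain from (3.2)

$$\frac{\varphi(S,y)-\varphi(S_\eta,y)}{\eta}\ge\tfrac12\,\mathbb E_R|x_\eta|^2\longrightarrow\infty.$$

The value $y$ has positive probability. Replacing $S$ by $S_\eta$ does not increase $\varphi$ at the other values of $r$, and it increases the trace by only $\eta\dim G$. Thus $J$ decreases for small $\eta$, a contradiction.

Hence $(G',S,L)$ is a representation. It remains to show that $k\le8\delta(u)$. Suppose that $k>8\delta(u)$.

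*Step 2. Optimality conditions.* On $G'$ the matrix $S$ is invertible. Put $z=S^{-1}r$, and let $x=x(\gamma,R)\in G'$ be the unique maximiser in (3.3) for $(S,r)$. With $U=\{|z|\le R\}$, we have

$$x=z\ \text{ on }U,\qquad |x|=R\ \text{ on }U^c. \tag{3.4}$$

Consider variations of $(S,y)$ within $G'$. Because the maximiser is unique, the maximum in (3.3) is differentiable, with gradient $(-\frac12xx^T,x)$. This gradient is locally bounded uniformly in $R$, since $|x|\le|S^{-1}y|$. We may therefore differentiate under the expectation. Varying $S$ gives

$$\mathbb E\,xx^T=P_{G'}. \tag{3.5}$$

Next replace $L$ by $L+\eta\,bm^T$, where $b\in G'$, $m\in\mathbb R^N$ and $\eta\downarrow0$. The term $\|L\|_*$ increases by at most $\eta|b||m|$. Hence

$$\mathbb E[(b^Tx)(m^T\gamma)]\le\tfrac17|b||m|. \tag{3.6}$$

*Step 3. The event $U$ carries a quarter of the variance.* Apply the last inequality of (3.2) with $s=|z|$, conditionally on $\gamma$. By (3.4), it gives $\mathbb E[|x|^21_{U^c}]\le3\,\mathbb E[|x|^21_U]$. By (3.5), $\mathbb E|x|^2=k$. Also $|x|\ge K$ on $U^c$. Therefore

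$$\mathbb E[|x|^21_U]\ge\frac k4,\qquad \mathbb P(U^c)\le\frac{k}{K^2}\le\frac1{1875}. \tag{3.7}$$

*Step 4. A direction that violates (3.6).* Let
$$B=\{b\in G':b^Tz\text{ is linear}\}.$$
Since $b^Tz=(S^{-1}b)^T(u-L\gamma)$, formula (3.1) shows that $B$ has codimension at most $\delta(u)$ in $G'$. By (3.5) and (3.7),
$$\mathbb E[|P_Bx|^21_U]\ge k/4-\delta(u)>k/8.$$
So there is a unit vector $b\in B$ such that
$$\alpha:=\mathbb E[(b^Tx)^21_U]>1/8.$$

Write $b^Tz=m^T\gamma=:\ell$. Then $b^Tx=\ell$ on $U$, and in particular $m\ne0$. The bound $\mathbb E\ell^4\le3|m|^4$, the Cauchy–Schwarz inequality and (3.7) give
$$\mathbb E[\ell^21_{U^c}]\le|m|^2/25.$$
Hence $\alpha=\mathbb E[\ell^21_U]\ge24|m|^2/25$. The geometric mean of our two lower bounds for $\alpha$ gives $\alpha\ge\sqrt3\,|m|/5$. Finally, since $\mathbb E(b^Tx)^2=1$,

$$\mathbb E[(b^Tx)\ell]\ge\alpha-\bigl(\mathbb E[\ell^21_{U^c}]\bigr)^{1/2}\ge\frac{\sqrt3-1}{5}\,|m|>\frac{|m|}7.$$

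This contradicts (3.6). ∎

For $u:\Omega\to\mathbb R^N$ with $\delta(u)\le d$, let $\Pi(u)$ be the infimum of the costs of its representations of size at most $8d$.

LEMMA 3.2. *The functional $\Pi$ has the following properties.*

(a) *$\Pi(su)=|s|\Pi(u)$ for real $s$. Moreover, $\Pi(u+u')\le\Pi(u)+\Pi(u')$ whenever $u$, $u'$ and $u+u'$ all have defect at most $d$.*

(b) *$\Pi(L\gamma)=\|L\|_*$.*

(c) *For $a\in\mathbb R^N$ and $h:\Omega\to\mathbb R$,*
$$\Pi(ha)\le|a|\min\{21K\,\mathbb E|h|,\ 7(\mathbb Eh^2)^{1/2}\}.$$

(d) *$\Pi(u)\le C_{N,d}\max_\Omega|u|$, where $C_{N,d}$ depends only on $N$ and $d$.*

PROOF. (a) Homogeneity follows on replacing $(S,L)$ by $(|s|S,sL)$. Given representations of $u$ and $u'$ of size at most $8d$, add them componentwise. This gives a representation of $u+u'$ of size at most $16d$, whose cost is at most the sum of the two costs. Lemma 3.1 reduces its size to at most $8d$.

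(b) By Lemma 3.1, only representations of size zero need be considered. The only one is $(\{0\},0,L)$.

(c) We may assume that $|a|=1$ and $h\not\equiv0$. Take $G=\mathbb Ra$ and $L=0$. The choice $S=0$ gives the first bound. For the second, take $S=\sigma aa^T$ with $\sigma=(\mathbb Eh^2)^{1/2}$, and use $\varphi(S,ha)\le h^2/(2\sigma)$.

(d) Take $S=0$ and $L=\mathbb E\,u\gamma^T$, and let $G$ be spanned by the values of $u^\circ$. ∎

Call a family $(V_\lambda)$ of subspaces of $\mathbb R^n$, each of dimension at most $d$, *$d$-admissible* if

$$\Pi\Bigl(F^T\sum_j\nu_j\Bigr)\le\sum_j\Pi(F^T\nu_j) \tag{3.8}$$

holds for every $N$, every $n\times N$ matrix $F$, every finite list of distinct indices $\lambda_j$, and all maps $\nu_j:\Omega\to V_{\lambda_j}$ whose sum is linear. Put
$$\kappa_d=(21K)^2=1.323\cdot10^7\,d.$$

THEOREM 3.1. *Suppose that the constraints are carried by a $d$-admissible family. Then, for every $n\times N$ matrix $F$, there is an odd map $\xi:\Omega\to\mathbb R^n$ such that $\mathbb E\,\xi\gamma^T=F$ and, for all $t\in T$,*

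$$\max_\Omega\ \xi^TQ(t)\xi\le\kappa_d\,Q(t)\bullet FF^T,\qquad \mathbb E\,\xi^TQ(t)\xi\le49\,Q(t)\bullet FF^T. \tag{3.9}$$

PROOF. Let $V=V_\Lambda$. First fix a finite $\Lambda'\subset\Lambda$ with $V_{\Lambda'}=V$. Consider the space of tuples $\nu=(\nu_\lambda)_{\lambda\in\Lambda'}$ of maps $\nu_\lambda:\Omega\to V_\lambda$. By Lemma 3.2(a),
$$p(\nu)=\sum_\lambda\Pi(F^T\nu_\lambda)$$
is a seminorm on this space.

On the subspace where $\sum_\lambda\nu_\lambda=L\gamma$ is linear, define $\psi(\nu)=\operatorname{tr}(F^TL)$. By Lemma 3.2(b) and (3.8),
$$\psi(\nu)\le\|F^TL\|_*\le p(\nu).$$
By the Hahn–Banach theorem, $\psi$ extends to all tuples with $\psi\le p$. It vanishes when $\sum_\lambda\nu_\lambda=0$. Hence there is a map $\xi:\Omega\to V$ with
$$\psi(\nu)=\mathbb E\,\xi^T\sum_\lambda\nu_\lambda.$$
Every linear map with values in $V$ is such a sum, so $\mathbb E\,\xi\gamma^T=P_VF$.

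Let $a\in V_\lambda$ with $\lambda\in\Lambda'$, and take the tuple whose only nonzero entry is $\nu_\lambda=ha$. Apply Lemma 3.2(c), first with $h$ equal to plus or minus the indicator of a point, and then with $h=a^T\xi$. We obtain

$$\max_\Omega\,(a^T\xi)^2\le\kappa_d|F^Ta|^2,\qquad \mathbb E(a^T\xi)^2\le49|F^Ta|^2. \tag{3.10}$$

For each such $\Lambda'$, the maps $\xi:\Omega\to V$ satisfying $\mathbb E\,\xi\gamma^T=P_VF$ and (3.10) form a nonempty compact set. These sets decrease as $\Lambda'$ grows. Hence one map $\xi$ satisfies (3.10) for all $a\in\bigcup_{\lambda\in\Lambda}V_\lambda$.

Add $(I-P_V)F\gamma$ to $\xi$ and pass to the odd part. This preserves (3.10) and gives $\mathbb E\,\xi\gamma^T=F$. Taking sums and limits in (3.10) gives (3.9). ∎

THEOREM 3.2. *Let $\kappa\ge\kappa_d$, and suppose that the conclusion of Theorem* 3.1 *holds. Then assertions* (i)–(iii) *of Theorem* 2.1 *hold with this $\kappa$.*

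PROOF. The inequality $v\le\bar v$ is clear. Also $\xi/\sqrt\kappa$ takes values in $\mathscr F$ whenever $Q(t)\bullet FF^T\le1$ for all $t$.

(i) Let $F$ be as in the algorithm. By the choice of $x(\gamma)$ and the Cauchy–Schwarz inequality,

$$\frac{Q_0\bullet X}{\sqrt\kappa}=\frac{\mathbb E\,(F\gamma)^TQ_0\xi}{\sqrt\kappa}\le\mathbb E\,(F\gamma)^TQ_0x(\gamma)\le(Q_0\bullet X)^{1/2}\bigl(\mathbb E\,x(\gamma)^TQ_0x(\gamma)\bigr)^{1/2}.$$

Since $\max\{f(x),f(-x)\}\ge x^TQ_0x$, it follows that $Q_0\bullet X\le\kappa\,\mathbb Ef(\hat x)$. Moreover, $2g_0^Ty\le f(y)\le f(\hat x)$. Adding the two bounds proves (i).

(ii) Let $\Gamma$ be the supremum of the left side over all $N$, $F$ and $F'$. It is finite because a finite sum of the $Q(t)$ is positive definite. Let $M=\max_{x,x'\in\mathscr F}x^TAx'$.

Given $F$ and $F'$, expand the corresponding maps as
$$\xi=\sum_I\xi_I\prod_{i\in I}\gamma_i,\qquad \xi'=\sum_I\xi'_I\prod_{i\in I}\gamma_i.$$
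Only sets $I$ of odd size occur. Let $\gamma'$ be obtained from $\gamma$ by reversing each sign independently with probability $(1-s)/2$, where $s=1/10$. Then

$$\kappa M\ge\mathbb E\,\xi(\gamma)^TA\xi'(\gamma')=s\operatorname{tr}(F^TAF')+s^3\sum_{|I|\ge3}s^{|I|-3}\xi_I^TA\xi'_I.$$

Form two matrices with columns $-s^{|I|-3}\xi_I/7$ and $\xi'_I/7$ respectively, where $|I|\ge3$. By Parseval's identity and (3.9), they satisfy the constraints in (ii). So the last sum is at least $-49\Gamma$. Taking the supremum gives $\Gamma\le10\kappa M+0.49\,\Gamma$, which proves (ii).

(iii) Put $\Delta=v-\min_{\mathscr F}f$. Since $\mathscr F$ is symmetric and $f(0)=0$, every $x\in\mathscr F$ satisfies
$$|x^TQ_0x|=\tfrac12|f(x)+f(-x)|\le\Delta,\qquad |2g_0^Tx|=\tfrac12|f(x)-f(-x)|\le\Delta.$$
For $x,x'\in\mathscr F$, polarisation at the feasible points $(x\pm x')/2$ gives $x^TQ_0x'\le2\Delta$. By (ii), $\bar v\le40\kappa\Delta+\Delta$. Since $v\ge0$, the result follows. ∎

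## 4. Two classes of constraints

### 4.1. Constraints of bounded branch-width

LEMMA 4.1. *A family of branch-width at most $w$ is $w$-admissible.*

PROOF. Let $\nu_j:\Omega\to V_{\lambda_j}$ have a linear sum, and choose a tree on their indices satisfying (2.1). For the set $I$ of leaves below a node, put $u_I=\sum_{j\in I}\nu_j$. Since $\sum_j\nu_j^\circ=0$,
$$u_I^\circ=\sum_{j\in I}\nu_j^\circ=-\sum_{j\notin I}\nu_j^\circ.$$
This map takes values in the intersection in (2.1). Hence $\delta(F^Tu_I)\le w$ at every node. Applying Lemma 3.2(a) from the leaves to the root gives (3.8). ∎

We now verify (C) for the examples of the Introduction.

In Example 1.2, take a tree decomposition with bags of at most $w$ vertices. Making each bag a clique gives a chordal graph, each of whose cliques lies in a bag. A positive semi-definite matrix with a chordal pattern is a sum of positive semi-definite matrices supported on cliques [1]. So the coordinate subspaces of the bags carry the constraints.

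To build the binary tree, root the decomposition and work upwards. At each bag, start with the leaf for that bag, and join to it the trees of its children one at a time. Any set of bags formed in this way shares with its complement only vertices of the current bag. This proves (2.1). The same bound holds for subfamilies, by deleting leaves.

In Example 1.3, identify linear functions of $x$ with vectors. Let $V_j$ be spanned by the components of $z(t_{j-1})$ and $u_j$. These subspaces carry the constraints and have dimension at most $n_1+n_2$. An element of $V_{j+1}+\dots+V_M$ is a combination of the components of $z(t_j),u_{j+1},\dots,u_M$. If it also lies in $V_1+\dots+V_j$, then it does not depend on $u_{j+1},\dots,u_M$. The intersection therefore has dimension at most $n_1$. Joining the leaves in their natural order proves (2.1).

### 4.2. Block Toeplitz and block Hankel constraints

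Let $n=w(q+1)$, and regard $\mathbb C^n$ as $\mathbb R^{2n}$. For $|\zeta|=1$, let $V_\zeta$ be the space of real linear functionals
$$x\mapsto\operatorname{Re}\,c^Tp_x(\zeta),\qquad c\in\mathbb C^w.$$
Its real dimension is $2w$.

In the next proof, the unit disc takes the place of the tree. This passage was suggested by Varopoulos' use of Brownian martingales in Hardy space theory [17].

LEMMA 4.2. *The family $(V_\zeta)_{|\zeta|=1}$ is $20w$-admissible.*

PROOF. Put $d=20w$. Let the points $\zeta_j$ be distinct, and let $\nu_j:\Omega\to V_{\zeta_j}$ have a linear sum. For $|z|<1$ and $|\zeta|=1$, the Poisson kernel is

$$P_z(\zeta)=\frac{1-|z|^2}{|\zeta-z|^2}=\frac{(1-|z|^2)\,\zeta}{(\zeta-z)(1-\bar z\zeta)}.$$

Define
$$u_z=\sum_jP_z(\zeta_j)F^T\nu_j.$$
We first show that

$$\delta(u_z)\le4w. \tag{4.1}$$

Write $\nu_j^\circ(\gamma)$ as the functional $p\mapsto\operatorname{Re}\,c_j(\gamma)^Tp(\zeta_j)$. Since $\sum_j\nu_j^\circ=0$, we have $\operatorname{Re}\sum_jc_j(\gamma)^Tp(\zeta_j)=0$ for all $\mathbb C^w$-valued polynomials $p$ of degree at most $q$.

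Suppose that $p(\zeta)=(\zeta-z)(1-\bar z\zeta)p_1(\zeta)$ with $\deg p_1\le q-2$. On the circle, $P_zp$ agrees with the polynomial $(1-|z|^2)\zeta p_1(\zeta)$. Therefore every value of $\sum_jP_z(\zeta_j)\nu_j^\circ$ annihilates $p$. Such polynomials $p$ form a subspace of real codimension at most $4w$, which is the zero subspace if $q<2$. This proves (4.1).

Now put
$$D(z)=\Pi(u_z)-\sum_jP_z(\zeta_j)\Pi(F^T\nu_j).$$
Since $P_0=1$, the required inequality (3.8) says that $D(0)\le0$. We establish three properties of $D$.

*Continuity.* By (4.1) and Lemma 3.2(a), $|\Pi(u_z)-\Pi(u_{z'})|\le\Pi(u_z-u_{z'})$. So $D$ is continuous, by Lemma 3.2(d).

*Boundary behaviour.* Let $z\to\zeta$ with $|\zeta|=1$. Put $\nu=\nu_j$ if $\zeta=\zeta_j$, and $\nu=0$ if $\zeta$ is none of these points. The map $u_z-P_z(\zeta)F^T\nu$ has defect at most $6w$ and tends to zero. By Lemma 3.2(a) and (d), $\limsup_{z\to\zeta}D(z)\le0$.

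*A mean value inequality.* Fix $z$. For small $\eta>0$, put
$$\bar u=\tfrac14\sum_{k=0}^3u_{z+\eta i^k}.$$
The map $z\mapsto u_z$ is harmonic, so $u_z-\bar u=O(\eta^4)$. By (4.1), the partial sums of $\bar u$ have defect at most $16w$, and $\delta(u_z-\bar u)\le20w$. Lemma 3.2(a) and (d) give
$$\Pi(u_z)\le\tfrac14\sum_{k=0}^3\Pi(u_{z+\eta i^k})+O(\eta^4).$$
The second term of $D$ is harmonic. Hence

$$D(z)\le\tfrac14\sum_{k=0}^3D(z+\eta i^k)+O(\eta^4). \tag{4.2}$$

Suppose that $D(0)>0$, and choose $0<\epsilon<D(0)$. By the first two properties, $D(z)+\epsilon|z|^2$ attains its maximum at a point of the open disc. The four-point mean of $|z|^2$ is $|z|^2+\eta^2$. At the maximum point, (4.2) therefore gives $\epsilon\eta^2\le O(\eta^4)$, which is false for small $\eta$. Thus $D(0)\le0$. ∎

We shall use the following dual form of the matrix Fejér–Riesz theorem; see [5, 6]. If $Q\succeq0$ is block Toeplitz with blocks of order $w$, then the Hermitian form $x^*Qx$ is a limit of finite sums of forms $|c^Tp_x(\zeta)|^2$, with $c\in\mathbb C^w$ and $|\zeta|=1$. If $Q\succeq0$ is block Hankel, the same holds with $\zeta$ real.

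PROOF OF THEOREM 2.1. Under (C), apply Lemma 4.1 and Theorems 3.1 and 3.2.

Under (A), note that
$$|c^Tp_x(\zeta)|^2=(\operatorname{Re}c^Tp_x(\zeta))^2+(\operatorname{Re}\,ic^Tp_x(\zeta))^2.$$
So the forms $x^*Q(t)x$ on $\mathbb C^n$ are carried by the family of Lemma 4.2.

Under (B), use the invertible linear change of variables
$$p\longmapsto\tilde p,\qquad \tilde p(\zeta)=(1-\zeta)^q\,p\Bigl(i\,\frac{1+\zeta}{1-\zeta}\Bigr).$$
Evaluation of $p$ at a real point is a scalar multiple of evaluation of $\tilde p$ at a point of the circle. Admissibility is unaffected by an invertible change of variables, which can be absorbed into $F$. So the forms are again carried by a $20w$-admissible family.

In both cases, apply Theorem 3.1 in $\mathbb C^n$ to a real matrix $F$. It gives a complex-valued map $\xi$. Since $Q(t)$ is real and positive semi-definite,
$$(\operatorname{Re}\xi)^TQ(t)(\operatorname{Re}\xi)\le\xi^*Q(t)\xi.$$
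Thus $\operatorname{Re}\xi$ satisfies the conclusion of Theorem 3.1 in $\mathbb R^n$, with $d=20w$. As $\kappa_{20w}<3\cdot10^8w$, Theorem 3.2 completes the proof. ∎

PROOF OF THEOREM 2.2. Let $a(t)$, $t\in[0,1]$, be a continuous curve of unit vectors in $\mathbb R^w$ which passes through every unit vector, up to sign. Let $M\succ0$ have order $n/w$, and set
$$Q(t)=M\otimes a(t)a(t)^T,\qquad f(x)=|x_0|^2.$$
Taking $M=I$ gives (A) and (C). Taking $M$ to be the Hilbert matrix gives (B).

Choose $s$ to maximise $s_0^2$ subject to $s^TMs\le1$. If $x$ is feasible and $|a|=1$, then the vector $(a^Tx_k)_k$ satisfies this same constraint. Hence $\mathscr F$ is bounded and $v\le s_0^2$, with equality attained at $x=s\otimes a$.

On the other hand, $X=ss^T\otimes I_w$ and $y=0$ are feasible for $(\bar P)$, with value $ws_0^2$. ∎

REMARK 4.1. Under the hypotheses of Theorem 2.1, the support function $\sigma$ of $\mathscr F$ satisfies the cotype 2 inequality

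$$\Bigl(\sum_k\sigma(a_k)^2\Bigr)^{1/2}\le\sqrt\kappa\ \mathbb E\,\sigma\Bigl(\sum_k\gamma_ka_k\Bigr).$$

To see this, normalise the left side to $1$ and choose $x^{(k)}\in\mathscr F$ with $a_k^Tx^{(k)}=\sigma(a_k)$. Let $F$ have columns $\sigma(a_k)x^{(k)}$. Then $1=\mathbb E(\sum_k\gamma_ka_k)^T\xi$, and $\xi\in\sqrt\kappa\,\mathscr F$.

For example, let $\mathscr F$ consist of the 1-Lipschitz functions vanishing at a base vertex of a finite connected weighted graph of treewidth less than $w$. Then $\sigma$ is the transportation cost norm of the graph, which therefore has cotype 2 constant $O(\sqrt w)$.

## 5. Conclusion

We have determined the order of the relaxation gap for convex quadratic maximisation under three classes of centred convex semi-infinite constraints. For block Toeplitz and block Hankel constraints it is the block size, and for constraints of bounded branch-width it is the width. The degree of a filter, the shape of its mask, the length of a control horizon and the fineness of a discretisation do not enter the bound. After the relaxation is solved, one further linear maximisation over the feasible set achieves this bound in expectation. For indefinite objectives, the same order bounds the error relative to the range of the objective.

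Our method does not cover indefinite constraint matrices. We also do not know whether the scalar polynomials in Example 1.1 can be replaced by an arbitrary Chebyshev system.
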